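# One Sample and One Offline Call: Truthful Online Crowd-sourcing with Polylogarithmic Loss for Submodular Values and Multi-minded Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reverse auctions for crowd-sourcing. The platform's value for tasks is monotone submodular, and each of $n$ users privately holds at most $d$ alternative offers, each a task set with a cost. We turn an arbitrary offline selection algorithm into an online mechanism that is truthful, individually rational and profitable. The mechanism calls the algorithm once and otherwise runs in polynomial time.

Suppose that users are independent, arrive in a fixed order, and one past sample of each is available. Then the expected platform utility is at least a $1/\mathrm{polylog}(nd)$ fraction of the offline algorithm's expected surplus (value minus cost), less the surplus of its best single offer. For $d\le \mathrm{polylog}\,n$ the loss is $O(\log^2 n/\log\log n)$. This order is optimal even for linear task values, and even among online algorithms with known distributions, true costs and unlimited time. For a fixed population in random order, we obtain a polylogarithmic loss against the offline algorithm run on a random half of the users.

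## I. Introduction

A crowd-sourcing platform buys sensing tasks from smart-phone users. Users declare what they can do and at what cost. The platform wants to maximize its utility, which is the value of the completed tasks minus the payments. Its auction should be computationally efficient, individually rational, profitable and truthful.

Yang et al. [2] gave an offline auction of this kind, M-Sensing. Subramanian, Kanth and Vaze [1] proposed a refinement, SMART, and an online version. The online version runs the offline algorithm once on some observed users, keeps the output as a *reference set*, and lets arriving users replace reference users. They left open how its utility compares with the offline utility, because the two mechanisms make unrelated payments.

An offline *algorithm* is the natural benchmark here. Maximizing value minus cost contains the maximum independent set problem (see Section IV), so a platform must rely on a heuristic, a solver, or special structure. We ask whether whatever such an algorithm achieves can also be earned online, as utility, from strategic users.

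In prior work, Deng et al. [3] give efficient truthful auctions with bi-criteria guarantees. Online, their surplus is at least half the value of the optimum minus its whole cost, a bound that can be negative. Multiplicative guarantees are known for nonnegative weights under an arbitrary downward-closed constraint:

- Babaioff, Immorlica and Kleinberg [4] proved a lower bound of $\Omega(\log n/\log\log n)$.
- Rubinstein [5] obtained $O(\log n\log r)$, where $r$ is the size of the largest feasible set. His secretary algorithm also works from one sample per agent, but it needs an exact optimum at every arrival.
- Rubinstein and Singla [6] obtained $O(\log n)$ in random order, again with exact optimization. For a fixed order they proved a lower bound of $\Omega((\log n/\log\log n)^2)$.
- Zhang [7] gives tight bounds for these problems, including an $O(\log^2 n/\log\log n)$ prophet inequality for known distributions.

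Efficient algorithms are known for special conflict graphs [8], [9]. Single-sample guarantees are known for buyers without complementarities [10].

In this paper, we show that the one-call architecture of [1] suffices once its replacement rule is changed. Our mechanism, RELAY, has the following guarantees.

1. With one sample per independent user and $d\le\mathrm{polylog}\,n$, it attains the ratio $O(\log^2 n/\log\log n)$ of [7]. It needs neither the distributions nor an exact solver, and it handles a submodular objective that can be negative. The guarantee holds for surplus. It also holds for utility, once the best single offer is removed from the benchmark (Theorem 1).
2. Users may have multi-parameter types. Keeping one random offer per user would lose a factor $d$, whereas our loss is polylogarithmic in $d$. The same reduction applies to every downward-closed allocation problem with explicitly listed options (Corollary 2).
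3. The ratio $\log^2 n/\log\log n$ is necessary already for linear task values (Theorem 2). The hard instance of [6] uses a general set system. Ours uses only pairwise conflicts.

Forgetting one sample user per arrival, and analyzing the run backwards in time, are Rubinstein's ideas [5]. His test depends on the sample only through the users not yet forgotten and the past hires. A reference set computed once depends on the *whole* sample, and its choice of offers can encode a great deal about the other users. Our main step is to show that randomly thinning the reference set removes most of this information. Bounding the bias of adaptive choices by mutual information follows Russo and Zou [13].

## II. System Model

There is a set $\Gamma$ of $m\ge2$ tasks. A task set $\tau$ has value $\chi(\tau)$, where $\chi$ is monotone and submodular and $\chi(\emptyset)=0$. We call $\chi$ *linear* if it is additive over tasks.

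An *offer* $e=(\tau_e,b_e)$ is a task set with a cost $b_e\ge0$. A user's private *profile* is a list of at most $d$ offers, of which at most one can be bought. A user can perform any subset of $\tau_e$ at cost $b_e$, and may report arbitrary bids for task sets it can perform. The model of [1] has $d=1$.

For a set $S$ of offers, its value and its *surplus* are
$$v(S)=\chi\Big(\bigcup_{e\in S}\tau_e\Big),\qquad g(S)=v(S)-\sum_{e\in S}b_e .$$
Both functions are submodular. We write $g(e\mid S)=g(S\cup\{e\})-g(S)$, and likewise for $v$. If the platform buys the offers $T$, its *utility* $u$ is $v(T)$ minus the total payment.

The platform first sees sample profiles $X=(x_1,\dots,x_n)$, where $n\geq2$. It cannot hire these users. Then users $Y=(y_1,\dots,y_n)$ arrive in order, and each is hired and paid, or rejected, on arrival. We consider two models.

- **Sample model.** Both $x_j$ and $y_j$ are drawn from an unknown distribution $\mathcal D_j$, and all $2n$ draws are independent. The sample may be past data. For identically distributed users it may be an observation phase.
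- **Random-order model.** $(X,Y)$ is a uniformly random ordering of $2n$ fixed users.

An *offline algorithm* $\mathcal A$ is any rule, possibly randomized, that selects at most one offer per user. It need not be monotone or have any approximation guarantee. Let $S=\mathcal A(X)$.

| Notation | Description |
|---|---|
| $\sigma(a)$ | largest $g(\{e\})$ over the offers of user $a$, or $0$ if none is positive |
| $\sigma^*(S)$ | largest $g(\{e\})$ over $e\in S$, or $0$ if none is positive |
| $s_1\ge s_2$ | the two largest values of $\sigma$ among all $2n$ users |
| $r$ | $\min(n,m)$ |
| $\mathrm{OFF}$ | $\mathbb E\,g(S)$ |
| $\mathrm{OFF}^-$ | $\mathbb E\,(g(S)-\sigma^*(S))^+$ |
| $\mathrm{UTIL}$, $\mathrm{SUR}$ | $\mathbb E\,u$ and $\mathbb E\,g(T)$ for the online mechanism |

In the sample model $X$ and $Y$ have the same law. So $\mathrm{OFF}$ is exactly what $\mathcal A$ achieves on the arriving users with hindsight.

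**Problem 1.** Given $\mathcal A$, design an online mechanism whose utility is a large fraction of $\mathrm{OFF}^-$ and which has the following four properties.

- *Computational efficiency:* apart from running $\mathcal A$, it takes polynomial time, given an oracle for $\chi$.
- *Individual rationality:* each winner is paid at least its bid.
- *Profitability:* $u\ge0$ in every run.
- *Truthfulness:* for every outcome of the coins, reporting the true profile is a dominant strategy.

**Remark.** A benchmark for utility has to discount the best user, as in [12]. Take one user whose surplus is $2^i$ with probability $2^{-i}$ for $i=1,\dots,h$, and zero otherwise. The expected surplus is $h$. No posted price, and hence no truthful and individually rational mechanism, earns more than $2$.

## III. Online Scenario

### A. Design of the Mechanism

Let $\ell=\ln(8nd)$, so that $\ln\ell\ge1$. Put $z=\ell$ in the sample model and $z=2$ in the random-order model. Define
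$$\delta=\frac{\ln z}{2\ln\big(z(d+1)\big)},\qquad \rho=864\,\ln r\cdot\frac{\ell\,\ln\big(z(d+1)\big)}{(\ln z)^2}.$$
RELAY tosses a fair coin and runs one of the following two routines.

**Reference Routine**

*Phase 1: Bad User Removal*

1. Compute $S=\mathcal A(X)$ and set $S_{|S|}=S$.
2. For $k=|S|,\dots,1$, let $\mu_k=\min_{e\in S_k}g(e\mid S_k\setminus\{e\})$. Delete a minimizer to obtain $S_{k-1}$.
3. If no $k\ge2$ has $\mu_k>0$, set $\theta=0$ and $R_0=\emptyset$, and reject everyone.
4. Otherwise, choose $k\ge2$ maximizing $k\mu_k$. Set $R_0=S_k$, and let $\theta$ be the integer power of two in $(\mu_k/4,\mu_k/2]$.

*Phase 2: Thinning*

5. Put each $j\in\{1,\dots,n\}$ into a set $P$ independently with probability $\delta$.
6. Let $R$ consist of the offers in $R_0$ whose owner $x_j$ has $j\in P$. Write $e_j$ for the offer of $x_j$ in $R$, if there is one, and $R_{>j}=\{e_i\in R:i>j\}$.

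*Phase 3: Winner Selection* (start with $T=\emptyset$ and repeat for $j=1,\dots,n$)

7. Set $W_j=R_{>j}\cup T$. If $j\notin P$, reject $y_j$.
8. Otherwise, price each offer $e$ of $y_j$ at $v(e\mid W_j)-\theta$. If some price is at least the corresponding bid, buy an offer maximizing price minus bid, pay its price, and add it to $T$. If not, reject $y_j$.

**Single Hire Routine** (the threshold rule of [11])

1. Rank users by $\sigma$, breaking ties by independent random tags. Let $\theta'=\max_j\sigma(x_j)$.
2. Hire only the first $y_j$ that has $\sigma(y_j)>0$ and outranks all sample users. Buy its best offer $e$ and pay $\chi(\tau_e)-\theta'$.

In the Reference Routine, each reference offer holds its tasks until its own round and then leaves. An arriving user is paid only for what it adds to the winners and the remaining reference offers, less the margin $\theta$.

### B. Walk Through Example

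Let tasks $A,B,C$ have linear value $10$ each. The three sample users offer $(\{A\},2)$, $(\{B\},2)$ and $(\{C\},9)$, and $\mathcal A$ selects all three. Then $\mu_3=1$ and $\mu_2=8$, so $R_0$ consists of the first two offers and $\theta=4$. Suppose that $P=\{1,2,3\}$.

- In round 1, the reference still holds $B$. User $y_1$ offers $(\{A,B\},5)$ or $(\{B\},1)$. The prices are $6$ and $-4$, so the first offer is bought for $6$.
- In round 2, user $y_2$ offers $(\{B\},1)$ and is rejected.
- In round 3, user $y_3$ offers $(\{C\},3)$ and is hired for $6$.

The utility is $30-12=18$. It consists of two margins of $4$ and the value of task $B$, which the platform received for free.

### C. Properties of the Mechanism

**Lemma 1.** RELAY is computationally efficient and individually rational.

*Proof.* It calls $\mathcal A$ at most once and evaluates $\chi$ $O(n^2+nd)$ times. Both routines buy an offer only when its price is at least its bid. ∎

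Call $e_j\in R$ *displaced* if $g(e_j\mid W_j)<\theta$. Let $D$ be the set of displaced offers.

**Lemma 2.** RELAY is profitable. In the Reference Routine, $u\ge\theta(|T|+|D|)$.

*Proof.* The Single Hire Routine earns $\theta'\ge0$ or nothing.

In the Reference Routine, follow the union of the winners and the remaining reference offers. It starts as $R$ and ends as $T$. In round $j$ it loses $e_j$, if there is one, and becomes $W_j$. It then gains the bought offer $f_j$, if there is one. Hence
$$v(T)=v(R)-\sum_{e_j\in R}v(e_j\mid W_j)+\sum_{f_j\in T}v(f_j\mid W_j).$$
Also $v(R)=\sum_{e_j\in R}v(e_j\mid R_{>j})$. Subtracting the payments gives
$$u=\theta|T|+\sum_{e_j\in R}\big[g(e_j\mid R_{>j})-g(e_j\mid W_j)\big].$$
Each bracket is nonnegative by submodularity. Moreover, $g(e_j\mid R_{>j})\ge g(e_j\mid R_0\setminus\{e_j\})\ge2\theta$. So the bracket exceeds $\theta$ whenever $e_j$ is displaced. ∎

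**Lemma 3.** RELAY is truthful.

*Proof.* Sample users never win. An arriving user is either rejected regardless of its report, or faces a price for each task set that does not depend on its report. Prices are monotone in the task set, so nothing is gained by hiding tasks. A truthful user receives its most profitable offer whenever that profit is positive, and never makes a loss. ∎

### D. Competitive Ratio

**Theorem 1.** Let $\chi$ be monotone submodular, let each user have at most $d$ offers, and let $\mathcal A$ be any offline algorithm. In both models, RELAY satisfies
$$\mathrm{UTIL}\ge\frac{\mathrm{OFF}^-}{\rho},\qquad \mathrm{SUR}\ge\frac{\mathrm{OFF}}{\rho+8}.$$
In the sample model,
$$\rho=O\!\left(\log r\cdot\frac{\log(nd)}{\log\log(nd)}\cdot\Big(1+\frac{\log d}{\log\log(nd)}\Big)\right),$$
which is $O(\log r\log n/\log\log n)$ for $d\le\mathrm{polylog}\,n$. In the random-order model, $\rho=O(\log r\,\log(nd)\,\log(2d))$.

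We begin with two elementary bounds.

**Lemma 4.** $(g(S)-\sigma^*(S))^+\le4\theta|R_0|\ln r$. If $\theta>0$, then $|R_0|\ge2$ and every owner of an offer in $R_0$ has $\sigma\ge2\theta$.

*Proof.* We may assume $S\ne\emptyset$. We have $g(S)=\sum_k\mu_k$ and $\mu_1\le\sigma^*(S)$. If $\mu_k>0$, each offer in $S_k$ has a task that no other offer in $S_k$ covers, so $k\le r$. For $k\ge2$, steps 3 and 4 give $\mu_k\le4\theta|R_0|/k$. The first claim follows from $\sum_{k=2}^r1/k\le\ln r$.

The second claim follows from step 4 and $g(\{e\})\ge g(e\mid R_0\setminus\{e\})\geq 2\theta$. ∎

**Lemma 5.** The Single Hire Routine has expected utility at least $\mathbb E s_2/4$ and expected surplus at least $\mathbb E s_1/4$.

*Proof.* Condition on the unordered pairs $\{x_j,y_j\}$, with their tags. In both models the pairs are oriented by independent fair coins. With probability at least $1/4$, the top-ranked user is in $Y$ and the second is in $X$. The utility is then $s_2$ and the surplus is $s_1$. In all other cases both are nonnegative. ∎

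The next lemma is the main tool. We use entropy $H$ and mutual information $I$, in nats, with their standard properties [14]. One of these is the Donsker–Varadhan inequality. It says that if $f$ is bounded and $x'$ is a copy of $x$ independent of $G$, then
$$\mathbb E f(x,G)\le I(x;G)+\ln\mathbb E\,\exp f(x',G).\tag{1}$$

**Lemma 6 (Thinning).** Suppose that:

- $x_1,\dots,x_n$ are independent, and $o_1,\dots,o_n$ are finite-valued and arbitrarily correlated with them;
- $V$ is independent of $(x,o)$;
- $P$ contains each index independently with probability $\delta$, and is independent of $(x,o,V)$;
- $M$ is any finite-valued random variable.

Given $P=Q$, write $I_Q$ and $H_Q$ for information and entropy, and put
$$Z_j=(x_i,o_i)_{i\in Q,\,i>j},\qquad G_j=(V,M,Z_j).$$
Let $\mathbb E_Q$ average over the law of $P$. Then
$$J:=\mathbb E_Q\sum_{j\in Q}I_Q(x_j;G_j)\le H(M)+\frac{\delta}{1-\delta}\,\mathbb E_Q\,H(o_Q\mid x_Q).$$

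*Proof.* Fix $Q$. Since $V$ and $P$ are independent of $(x,o)$,
$$I_Q(x_j;G_j)=I(x_j;Z_j)+I_Q(x_j;M\mid Z_j,V).$$
For the second terms, the chain rule in decreasing order of $j$ gives
$$\sum_{j\in Q}I_Q(x_j;M\mid Z_j,V)\le\sum_{j\in Q}I_Q(x_j,o_j;M\mid Z_j,V)=I_Q(x_Q,o_Q;M\mid V)\le H_Q(M).$$
Averaging over $Q$ gives at most $H(M\mid P)\le H(M)$.

For the first terms, define $\iota(j,Q)=I(x_j;x_Q,o_Q)$ for $j\notin Q$. If $j\in Q$, then $I(x_j;Z_j)\le\iota(j,Q\setminus\{j\})$. Adding one index to a set multiplies its probability by $\delta/(1-\delta)$, so
$$\mathbb E_Q\sum_{j\in Q}\iota(j,Q\setminus\{j\})=\frac{\delta}{1-\delta}\,\mathbb E_Q\sum_{j\notin Q}\iota(j,Q).$$
Finally, let $\bar Q$ be the complement of $Q$. Independence of the $x_j$ gives
$$\sum_{j\notin Q}\iota(j,Q)\le I(x_{\bar Q};x_Q,o_Q)=I(x_{\bar Q};o_Q\mid x_Q)\le H(o_Q\mid x_Q).\qquad∎$$

We now show that a large reference set forces many hires or many displacements. Write $\lambda=\ell/\ln z$, so that $\lambda>2.7$. The notation $\mathbb E[\,\cdot\,;E]$ means the expectation restricted to the event $E$.

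**Lemma 7.** For each integer power of two $t$, the Reference Routine satisfies
$$\delta\,\mathbb E\big[|R_0|;\theta=t\big]\le7\lambda\,\mathbb E\big[|T|+|D|;\theta=t\big]+18 .$$

*Proof.* In the sample model, let $V=Y$. In the random-order model, condition throughout on the unordered pairs $\{x_j,y_j\}$, let $V$ be constant, and average at the end. In both cases the $x_j$ are independent.

Let $o_j\in\{1,\dots,d\}$ be the index of the offer of $x_j$ in $R_0$. Set $o_j=0$ if there is no such offer or if $\theta\ne t$. Put $N=\mathbb E[|T|+|D|;\theta=t]$.

*Step 1: the message.* If $\theta\ne t$, let $M$ be a blank symbol. Otherwise, let $M$ list the offers of $T$ and of $D$, each by its round and its index in its owner's profile. In the random-order model, $M$ also says which member of the pair was hired.

Each of the two lists is a subset of at most $2nd$ possible entries. Give the blank symbol weight $1$, and give any other message weight $(2nd)^{-|T|-|D|}$. The weights sum to at most $1+\exp(2)<\exp(3)$. By Gibbs' inequality,
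$$H(M)\le\ell N+3.\tag{2}$$
The hypotheses of Lemma 6 hold. Given $P=Q$, the variable $G_j$ determines whether $\theta=t$, and if so it determines $W_j$.

Say that a profile *passes* in round $j$ if $\theta=t$ and the profile has an offer $e$ with $g(e\mid W_j)\ge t$. Whether it passes is a function of the profile and $G_j$. For $j\in Q$, user $y_j$ passes exactly when $\theta=t$ and $y_j$ is hired.

Let $C$ be the expected number of $j\in P$ for which $x_j$ passes. When $\theta=t$, each offer in $R$ is displaced or has an owner who passes. Since $P$ is independent of $(R_0,\theta)$,
$$\delta\,\mathbb E[|R_0|;\theta=t]=\mathbb E[|R|;\theta=t]\le C+N.\tag{3}$$

*Step 2: an upper bound on $J$.* Fix $Q$ and $j\in Q$. If $x_j$ does not pass, then either $o_j=0$, or $e_j$ is displaced and $o_j$ is recorded in $M$. In that case $(x_j,G_j)$ determines $o_j$. Hence
$$H_Q(o_j\mid x_j,G_j)\le\ln(d+1)\,\Pr\nolimits_Q(x_j\text{ passes}).$$
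By independence of $V$ and the chain rule in decreasing order of $j$,
$$H(o_Q\mid x_Q)=H_Q(o_Q\mid x_Q,V)\le H_Q(M)+\sum_{j\in Q}H_Q(o_j\mid x_j,G_j).$$
Therefore $\mathbb E_QH(o_Q\mid x_Q)\le H(M)+C\ln(d+1)$.

Our choice of $\delta$ gives $\frac{\delta}{1-\delta}=\frac{\ln z}{\ln z+2\ln(d+1)}$. Lemma 6 now yields
$$J\le2H(M)+\tfrac12C\ln z.\tag{4}$$

*Step 3: a lower bound on $J$.* We claim that
$$C\ln z\le J+\ell N.\tag{5}$$
Fix $Q$ and $j\in Q$.

- *Sample model.* Apply (1) to $(x_j,G_j)$, with $f=\ln z$ if the profile passes and $f=0$ otherwise. The test depends on $G_j$ only through the event $\theta=t$ and the set $W_j$, and these are jointly independent of $y_j$. So an independent copy of $x_j$ passes with probability $q_j=\Pr_Q(y_j\text{ passes})$. Thus
$$\ln z\cdot\Pr\nolimits_Q(x_j\text{ passes})\le I_Q(x_j;G_j)+\ln\big(1+(z-1)q_j\big)\le I_Q(x_j;G_j)+zq_j .$$
Sum over $j\in Q$ and average over $Q$. Since $z=\ell$ and $\mathbb E_Q\sum_{j\in Q}q_j=\mathbb E[|T|;\theta=t]\le N$, we obtain (5).

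- *Random-order model.* Here $x_j$ is a fair choice between two known users. The event that at least one of them passes is determined by $G_j$. On this event $G_j$ also determines $x_j$. Indeed, either $M$ names the user hired in round $j$, or nobody was hired and $x_j$ is the only member of the pair who passes. Thus $I_Q(x_j;G_j)\ge\ln2\cdot\Pr_Q(x_j\text{ passes})$, which gives (5) because $z=2$.

Combining (2), (4) and (5) gives $\frac12C\ln z\le3\ell N+6$. Hence $C\le6\lambda N+18$, and (3) completes the proof. ∎

*Proof of Theorem 1.* Let $U_1$ and $U_2$ be the expected utilities of the Reference and Single Hire Routines. We first show that for every $t$,
$$\delta\,\mathbb E[|R_0|;\theta=t]\le7\lambda\,\mathbb E[|T|+|D|;\theta=t]+36\Pr(s_2\ge2t).\tag{6}$$

In the random-order model $s_2$ is fixed. If $s_2<2t$, the left side is zero by Lemma 4. Otherwise (6) follows from Lemma 7.

In the sample model, let $B$ count the sample users with $\sigma\ge2t$. Put $\kappa=\Pr(B\ge2)$, so that $\kappa\le\Pr(s_2\ge2t)$. If $\kappa>1/2$, Lemma 7 gives (6). Suppose instead that $\kappa\le1/2$. Since $B$ is a sum of independent indicators, restarting the count after every second success shows that $\Pr(B\ge2i)\le\kappa^i$. By Lemma 4,
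$$\mathbb E[|R_0|;\theta=t]\le\mathbb E[B;B\ge2]\le3\kappa+2\sum_{i\ge2}\kappa^i\le5\kappa ,$$
so (6) holds again.

Multiply (6) by $t$ and sum over all integer powers of two. We have $\sum_{t\le s_2/2}t\le s_2$, so Lemmas 2 and 5 give
$$\delta\,\mathbb E[\theta|R_0|]\le7\lambda U_1+36\,\mathbb Es_2\le7\lambda U_1+144\,U_2\le54\lambda(U_1+U_2)=108\lambda\,\mathrm{UTIL}.$$
By Lemma 4, $\mathrm{OFF}^-\le432\,\lambda\delta^{-1}\ln r\cdot\mathrm{UTIL}=\rho\,\mathrm{UTIL}$.

For the surplus, individual rationality gives $\mathrm{SUR}\ge\mathrm{UTIL}$. Both routines have nonnegative surplus, so Lemma 5 gives $\mathrm{SUR}\ge\mathbb Es_1/8$. Therefore $\mathrm{OFF}\le\mathrm{OFF}^-+\mathbb Es_1\le(\rho+8)\,\mathrm{SUR}$. ∎

### E. Discussion

Theorem 1 avoids the comparison of payments that blocked the analysis in [1]. An individually rational offline mechanism earns at most its surplus. So in the sample model, its expected utility is at most $\rho\,\mathrm{UTIL}+\mathbb E\sigma^*(S)$ when RELAY uses its selection rule. For two standard mechanisms the additive term disappears.

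**Corollary 1.** Consider the sample model.

(a) If $d=1$ and $\mathcal A$ is M-Sensing, then RELAY runs in polynomial time and earns at least a $1/(\rho+8)$ fraction of the expected utility of M-Sensing.

(b) Suppose that $\mathcal A$ deletes a user with the largest $\sigma$ and then finds an $\alpha$-approximately optimal surplus. Then RELAY earns at least a $1/(\alpha(\rho+8))$ fraction of the expected utility of VCG.

*Proof.* Lemma 5 gives $\mathbb Es_2\le8\,\mathrm{UTIL}$.

(a) M-Sensing selects greedily by marginal surplus and pays critical bids. Its first winner would remain first with any bid that leaves it a surplus above $s_2$. So that winner is paid at least $\sigma^*(S)-s_2$ above its cost. The utility of M-Sensing is therefore at most $g(S)-\sigma^*(S)+s_2$, whose mean is at most $(\rho+8)\,\mathrm{UTIL}$.

(b) Here $\sigma^*(S)\le s_2$, so $\mathrm{OFF}\le(\rho+8)\,\mathrm{UTIL}$. VCG leaves each user its marginal contribution to the optimal surplus. Its utility is thus at most the optimal surplus without the deleted user, whose mean is at most $\alpha\,\mathrm{OFF}$. ∎

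In the random-order model, an $\alpha$-approximation algorithm has $\mathrm{OFF}\ge g(O)/(2\alpha)$, where $O$ is an optimal selection among all $2n$ users. To see this, order $O$ and give each offer its marginal surplus over its predecessors. By submodularity, the part of $O$ in the sample has surplus at least the sum of its marginals. Each offer is in the sample with probability $1/2$.

The reduction also applies outside crowd-sourcing.

**Corollary 2.** Suppose that each agent has at most $d$ options with private nonnegative values of finite mean, and receives at most one option. Let the feasible sets of (agent, option) pairs form any downward-closed family, given by a membership oracle. Let $\mathcal A$ be any algorithm that returns feasible sets. In both models there is a truthful online posted-price mechanism that calls $\mathcal A$ at most once, otherwise runs in polynomial time, and satisfies Theorem 1 with $r=n$. Here $g$ is total value and $\mathrm{UTIL}$ is expected revenue.

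*Proof.* Discard options that are infeasible on their own. In step 8, sell at price $\theta$ any option $e$ for which $W_j\cup\{e\}$ is feasible. In the Single Hire Routine, charge $\theta'$.

The union of the winners and the remaining reference options stays feasible. So each $e_j$ is feasible with $W_j$, and it has value at least $2\theta$. Lemma 2 therefore holds with $D=\emptyset$. Say that a profile passes if $\theta=t$ and it has an option of value at least $t$ that is feasible with $W_j$. The remaining proofs are unchanged. ∎

This covers combinatorial auctions in which each bidder lists at most $d$ bundles, with arbitrary complementarities and any number of items.

## IV. Lower Bound

**Theorem 2.** For every sufficiently large $n$, there is an instance of the sample model with $d=1$, linear $\chi$ and at most $n^2$ tasks such that:

- every single offer has surplus at most $1$;
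- the expected optimal surplus is $\Omega(\log^2n/\log\log n)$;
- every online algorithm has expected surplus at most $7$, even if it knows the distributions, sees true costs and has unlimited time.

Take $\mathcal A$ to be an exact algorithm. For the sample model with $d\le\mathrm{polylog}\,n$, both bounds of Theorem 1 are then optimal as functions of $n$, up to a constant factor.

### A. Design of the Instance

The competing teams below come from [4], and the tree with small weights arriving first comes from [6]. We use short hashes to enforce the structure through pairwise conflicts.

Let $L=\lfloor\frac15\log_2n\rfloor$, $K=\lfloor L/(3\log_2L)\rfloor$ and $p=L^{-3}$. Then $p^K\ge2^{-L}$.

**Tree.** Take a complete binary tree with depths $0,\dots,L-1$, and give node $a$ the weight $\omega_a=2^{-\mathrm{depth}(a)}$. The total weight is $L$, and every antichain has weight at most $1$. If $c$ is a descendant of $a$ at distance $i\ge1$, put $\beta_{ac}=\lceil L2^{-i}\rceil$.

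**Labels.** A *label* of node $c$ consists of $L$ free bits and, for each proper ancestor $a$, a *guess* of $\beta_{ac}$ bits. A label has at most $3L$ bits. For each such pair $(a,c)$ we fix a map $h_{ac}$ from the labels of $a$ to $\{0,1\}^{\beta_{ac}}$.

**Lemma 8.** For $L\ge7$, the maps can be chosen so that the following holds for every node $a$ and every set $Z$ of $3L$ labels of $a$. The proper descendants $c$ for which $h_{ac}$ is constant on $Z$ have total weight less than $5\omega_a$.

*Proof.* Choose the maps independently and uniformly at random. Fix $a$ and $Z$, and let $\beta$ be the sum of $\beta_{ac}$ over those $c$ for which $h_{ac}$ is constant on $Z$. Each $c$ is counted independently, with probability $2^{-(3L-1)\beta_{ac}}$. The tree has fewer than $2^L$ nodes, so
$$\mathbb E\,2^{(2L-1)\beta}\le\prod_c\big(1+2^{-L\beta_{ac}}\big)<3 .$$
By Markov's inequality, $\Pr(\beta\ge5L)\le3\cdot2^{-10L^2+5L}$.

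There are at most $2^{L+9L^2}$ pairs $(a,Z)$, and $3\cdot2^{-L^2+6L}<1$. So some choice of maps has $\beta<5L$ for all pairs. The lemma follows because $\beta_{ac}\ge L\,\omega_c/\omega_a$. ∎

**Users.** For each node and each of its labels, create a *team* of $K$ users. This gives at most $2^{4L}K\le n$ users, and we pad with users who have no tasks. Two users *conflict* in either of two cases:

- they are at the same node and have different labels;
- one is at a node $a$ with label $\phi$, and the other is at a proper descendant $c$ with a guess for $a$ different from $h_{ac}(\phi)$.

**Tasks and costs.** Each conflicting pair shares its own task of value $1$. Each user at node $a$ also has a private task of value $\omega_a$. Each user is *active* independently with probability $p$. An active user's cost is its number of conflicts, and an inactive user's cost is higher by $\omega_a$. Hence
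$$g(S)=\sum_{\text{active }i\in S}\omega_{\mathrm{node}(i)}-\#\{\text{conflicting pairs in }S\}.\tag{7}$$

**Order.** Nodes arrive in decreasing order of depth, and the users of a node arrive consecutively.

### B. Properties of the Instance

*Proof of Theorem 2.* The bounds on single offers and on the number of tasks follow from the construction.

*Offline surplus.* Label the nodes from the root down. At node $c$, exactly $2^L$ labels have guesses that agree with the labels of all its ancestors. With probability at least $1-(1-p^K)^{2^L}\ge1/2$, one of these teams is entirely active. If so, hire it and give $c$ its label. Otherwise, label $c$ arbitrarily and hire nobody there.

No two hires conflict. The expected surplus is at least $KL/2=\Omega(\log^2n/\log\log n)$.

*Online surplus.* We may assume that the algorithm hires only active users and never creates a conflict. Indeed, simulate any algorithm, and skip each hire that is inactive or conflicts with a hire already kept. Each skipped active user accounts for a distinct conflicting pair, so by (7) the surplus does not decrease.

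When node $a$ begins, call one of its labels *open* if that team conflicts with no earlier hire. Call $a$ *loose* if at least $3L$ labels are open. Call a node *used* if someone is hired there.

Suppose that $a$ is loose and $c$ is a used proper descendant of $a$. Then $h_{ac}$ is constant on the open labels of $a$. By Lemma 8, the used nodes in the subtree of $a$ have total weight at most $6\omega_a$. The topmost loose nodes form an antichain, and their subtrees contain all loose nodes. So the first hires at loose nodes contribute at most $6$ in every run.

It remains to count the other hires. After the first hire at a loose node, only later members of the same team can be hired, and at most $Kp$ of them are active in expectation. At a node that is not loose, fewer than $3LK$ users have open labels, and at most $3LKp$ of them are active in expectation. Summing over nodes, these hires contribute at most
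$$3LKp\sum_a\omega_a=3K/L\le1$$
in expectation. The total is at most $7$. ∎

## V. Conclusion

For monotone submodular task values, one call to any offline algorithm yields an online auction with all four properties and polylogarithmic loss, even when users hold several private offers. The guarantee for utility discounts the best single offer, and some such discount is unavoidable. For independent users with one sample each and polylogarithmically many offers, the worst-case loss is $\Theta(\log^2n/\log\log n)$. Knowing the distributions, seeing the costs and having unlimited time do not improve this order.

These results concern RELAY, and we make no claim about the ratio of the unmodified online rule of [1]. We do not know whether the dependence on $d$ is optimal. We also do not claim optimality in random order, where exact optimization achieves $O(\log n)$ for nonnegative weights under downward-closed constraints [6].
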